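# A Minimax Theory of Regression under Unknown Truncation with Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated regression is the basic model for data that are recorded only when the response falls in a survival set, and this set is often unknown. Existing algorithms for the full model first approximate the set, and the optimal number of samples has remained open. We determine it with a contrastive estimator that never learns the set. The estimator treats features and responses as two modalities and fits Gibbs distributions on pairs of observations. Suppose that there are $d$ features of bounded kurtosis, that signal and noise have bounded scale, and that the survival set is an unknown union of $k$ intervals of constant mass. We prove that

$$\Theta\Big(\frac{d+1}{\varepsilon^2}+\frac{\sqrt k}{\varepsilon^{3/2}}\Big)$$

samples are necessary and sufficient to estimate the slope, intercept and noise variance to error $\varepsilon$. The upper bound is attained in polynomial time. For responses of any fixed dimension $p$ and sets of Gaussian surface area $\Gamma$, the second term becomes $\Gamma^{p/2}/\varepsilon^{1+p/2}$, and this is also tight. The case $d=0$ gives the minimax rate for estimating a Gaussian under unknown truncation in every fixed dimension.

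## 1 Introduction

Regression with a limited response is a classical topic in statistics and econometrics (Tobin, 1958; Hausman & Wise, 1977). In the truncated model, a pair $(x,y)$ from a Gaussian linear model is observed only if $y$ lies in a set $S$. When $S$ is known, the parameters can be estimated efficiently at nearly the untruncated rate (Daskalakis et al., 2019). The case of unknown $S$ is harder. Lee et al. (2024) gave an algorithm for Gaussian features with running time $d^{\mathrm{poly}(1/\varepsilon)}$. Kouridakis et al. (2026) reached polynomial time for sub-Gaussian features and unions of boundedly many intervals. Both methods learn an approximation to $S$, and a union of $k$ intervals cannot be learned from $o(k)$ samples. These works leave open how many samples the regression itself requires.

We answer this question with an idea from the theory of cross-modality distillation. Lin et al. (2024) read a contrastive loss as the log-likelihood of a Gibbs distribution on pairs, where side information marks the positive pairs. They then count the $m^2$ pairs formed from $m$ observations as the sample. Both points suit unknown truncation. A Gibbs distribution normalized over observed responses needs no integral over $S$, since every observed response already lies in $S$. Moreover, $m^2$ pairs probe the density at scales far below the spacing of $m$ points.

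The main design choice is the side information. We call a pair positive when the responses of two independent observations nearly coincide. With this choice the contrastive loss identifies the parameters that ordinary positives miss.

Our contributions are the following.

- We give a contrastive estimator of all the parameters of a regression with unknown truncation. It solves two convex programs and needs only four moments of the features.
- We prove that it needs $O\big((d+1)/\varepsilon^2+\Gamma^{p/2}/\varepsilon^{1+p/2}\big)$ samples. For $k$ intervals, the dependence on $k$ is only $\sqrt k$.
- We prove a matching lower bound for all estimators. The same bound shows that in high response dimension, exponentially many samples in $\Gamma^2/\varepsilon^2$ are necessary.

## 2 Related Works

**Truncated statistics.** Efficient estimation with a known set was developed by Daskalakis et al. (2018; 2019). Kontonis et al. (2019) studied a $p$-dimensional Gaussian truncated to an unknown set. They showed that $\tilde O(\mathrm{VC}/\varepsilon+p^2/\varepsilon^2)$ samples suffice, which is $\tilde O(k/\varepsilon+1/\varepsilon^2)$ for $k$ intervals. They also gave a $p^{\mathrm{poly}(\Gamma/\varepsilon)}$ algorithm under a restriction on the covariance, which Lee et al. (2024) removed. Their lower bound is a birthday argument at constant accuracy, with surface area growing in $p$. Diakonikolas et al. (2024) proved a $p^{\mathrm{poly}(1/\varepsilon)}$ lower bound for statistical query algorithms. To our knowledge, no matching bounds in $k$ or $\Gamma$ were known, even for $p=1$ and $d=0$.

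**Contrastive learning.** The InfoNCE loss (van den Oord et al., 2018) and ranking-based noise contrastive estimation (Ma & Collins, 2018) replace a partition function by a sum over candidates. Dwibedi et al. (2021) used nearest neighbors as positives in representation learning. Generalization analyses commonly assume independent tuples (e.g., Whiteley, 2026). The proofs of Lin et al. (2024) treat the $m^2$ overlapping pairs as independent. We borrow their viewpoint but none of their theorems, and we account for the dependence directly.

**Theoretical results on pairs.** The loss in our Step 1 is the pairwise conditional likelihood of Kalbfleisch (1978) and Liang & Qin (2000). It is known to be insensitive to selection on the response, and Ning et al. (2017) analyzed it in high dimension. It identifies neither the intercept nor the noise covariance. Our analysis of it uses the small-ball method (Koltchinskii & Mendelson, 2015).

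The new ingredients are Step 2 and the lower bound. Step 2 is related to close-pair estimators of functionals (Bickel & Ritov, 1988; Robins et al., 2008) and to the empirical localization of discrete unnormalized models (Takenouchi & Kanamori, 2017). The mixture in our lower bound is a version of the model of Widom & Rowlinson (1970).

## 3 Methodology

**Notations.** The feature $x\in\mathbb R^d$ has an unknown law, and the response is

$$y=\mu(x)+\Sigma^{1/2}\xi\in\mathbb R^p,\qquad \mu(x)=Wx+b,$$

with $\xi\sim\mathcal N(0,I_p)$ independent of $x$. Let $P$ be the law of $(x,y)$. We observe $n$ independent samples from $Q=P(\,\cdot\mid y\in S)$. The parameters $W,b,\Sigma$ and the measurable set $S$ are all unknown. We allow $d=0$. Matrix norms are Frobenius norms, and the error of an estimate is

$$\mathrm{err}=\big(\mathbb E_Q\|\hat\mu(x)-\mu(x)\|^2\big)^{1/2}+\|\hat\Sigma-\Sigma\|.$$

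Write $\Lambda^*=\Sigma^{-1}$ and $\Theta^*=\Lambda^*W$, and let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. The Gaussian surface area of a set $E$ is $\mathrm{GSA}(E)=\int\varphi_I\,d|D\mathbf 1_E|$. It equals $\int_{\partial E}\varphi_I$ when the boundary is piecewise smooth. We put

$$\Gamma(S)=\mathrm{GSA}\big(\Sigma^{-1/2}(S-\mathbb E_Q\mu(x))\big).$$

For $p=1$, a union of $k$ intervals has $\Gamma(S)\le 2k/\sqrt{2\pi}\le k$.

### 3.1 Framework of Contrastive Truncated Regression

We split the data into four batches of size $m=\lfloor n/4\rfloor$. The first two are $(x_i',y_i')$ and $(x_i'',y_i'')$. The third consists of the *queries* $(x_i,y_i)$. From the fourth we keep only the responses $z_1,\dots,z_m$, which form the *gallery*.

**Step 1.** We first align the two modalities. The score $y^\top\Theta x$ defines a Gibbs distribution on the two ways of matching $x_i',x_i''$ with $y_i',y_i''$. Its negative log-likelihood is

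$$\mathcal L_1(\Theta)=\frac1m\sum_{i=1}^m\log\big(1+e^{-\langle\Theta,Z_i\rangle}\big),\qquad Z_i=(y_i'-y_i'')(x_i'-x_i'')^\top. \tag{1}$$

Let $\hat\Theta$ minimize it, and let $\hat x$ be the mean of the $x_i'$. We freeze the embedding $u(x)=\hat\Theta(x-\hat x)$. If $d=0$, we take $u=0$.

**Step 2.** We next learn the part of the score that depends on the response alone. Given radii $r$ and $R$, let $J=\{j:\|z_j\|\le R\}$. The side information on the $m^2$ query–gallery pairs is

$$s_{ij}=\mathbf 1\{\|y_i-z_j\|\le r,\ j\in J,\ \|u(x_i)\|\le R\}.$$

Let $T(z)=(z,-\tfrac12zz^\top)$. For $\beta=(a,\Lambda)$ with $a\in\mathbb R^p$ and $\Lambda$ symmetric, define a Gibbs distribution on $J$ and its loss:

$$g_\beta(j\mid x)=\frac{\exp(\langle u(x),z_j\rangle+\langle\beta,T(z_j)\rangle)}{\sum_{l\in J}\exp(\langle u(x),z_l\rangle+\langle\beta,T(z_l)\rangle)},\qquad
\mathcal L_2(\beta)=-\frac1{m^2v}\sum_{i=1}^m\sum_{j\in J}s_{ij}\log g_\beta(j\mid x_i). \tag{2}$$

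Here $v$ is the volume of a ball of radius $r$ in $\mathbb R^p$. The target of this step is $\beta^*=(a^*,\Lambda^*)$, where $a^*=\Lambda^*\mu(\hat x)$.

**Step 3.** We convert the fitted score into regression parameters.

> **Algorithm 1: Contrastive Truncated Regression**
>
> **Data:** four batches of size $m$, and radii $r,R$. **Result:** $\hat\mu,\hat\Sigma$.
>
> 1. Minimize $\mathcal L_1$ to within $1/m$ of its infimum, and form $u$.
> 2. Minimize $\mathcal L_2$ to within $1/m$ of its infimum, obtaining $\hat\beta=(\hat a,\hat\Lambda)$.
> 3. Return $\hat\Sigma=\hat\Lambda^{-1}$ and $\hat\mu(x)=\hat\Sigma(u(x)+\hat a)$. If $\hat\Lambda$ is singular, return anything.

Both losses are convex. Appendix B gives a polynomial-time implementation.

### 3.2 Theoretical Analysis

We bound the error of each step in turn and then combine the bounds.

**Assumption 3.1.** For known constants $K\ge3$ and $0<\alpha\le1/2$:

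1. $P(y\in S)\ge\alpha$.
2. $K^{-1}I\preceq\Sigma\preceq KI$ and $\mathbb E_Q\|\mu(x)\|^2\le K$.
3. Under $Q$, the feature has mean $\bar x$ and invertible covariance $M$, and $\mathbb E_Q\langle h,x-\bar x\rangle^4\le K(h^\top Mh)^2$ for all $h$.

The third condition allows discrete and heavy-tailed features, and it places no bound on the condition number of $M$.

We set $R^2=40K^3p\log(e/\alpha)$. The positive constants $C,c$ depend only on $K$ and $p$. The letter $A$ denotes a quantity between $1$ and $(2/\alpha)^C$ that depends only on $K,p,\alpha$. In proofs, these may change from line to line.

**Lemma 3.1.** *There is $A$ such that the following holds under Assumption 3.1, for every measurable $S$. If $d\ge1$ and $m\ge A^2d$, then with probability at least $0.98$,*

$$\|(\hat\Theta-\Theta^*)M^{1/2}\|\le A\sqrt{d/m}.$$

Thus, when $\Sigma$ is known, the slope is estimated at the untruncated rate however complicated $S$ is. The proof is in Appendix A.1. The complexity of $S$ enters only in the next step.

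**Theorem 3.2.** *There is $A$ such that the following holds under Assumption 3.1. Let $\Gamma\ge\max\{1,\Gamma(S)\}$ and $0<r\le1$. Fix an outcome of Step 1 with $\|(\hat\Theta-\Theta^*)M^{1/2}\|\le\eta\le1$ and $\|M^{-1/2}(\hat x-\bar x)\|\le1$. Then with probability at least $0.96$,*

$$\|\hat\beta-\beta^*\|\le A\Big(\eta+\Gamma r+\frac1{\sqrt{m^2r^p}}+\frac1{\sqrt m}\Big),$$

*provided that the right side is at most $1$.*

*Proof Sketch:* Suppose that the ball $B(z_j,r)$ lies inside $S$. Then the chance that the response of a query $x$ falls in it is nearly proportional to $\varphi_\Sigma(z_j-\mu(x))$, which is the Gibbs weight in (2). The model is misspecified only near the boundary of $S$, and this costs $\Gamma r$. There are about $m^2r^p$ positive pairs, and their dependence adds only $1/m$ to the variance of the gradient. Appendix A.2 gives the full proof.

**Theorem 3.3.** *There is $A$ such that the following holds under Assumption 3.1. Let $\Gamma\ge\max\{1,\Gamma(S)\}$ and $0<r\le1$. With probability at least $0.9$, the output of Algorithm 1 satisfies*

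$$\mathrm{err}\le A\Big(\Gamma r+\frac1{\sqrt{m^2r^p}}+\sqrt{\frac{d+1}m}\Big), \tag{3}$$

*provided that the right side is at most $1$. In particular, take $r=(\Gamma m)^{-2/(p+2)}$. For $0<\varepsilon\le1$, the error is at most $\varepsilon$ with probability at least $0.9$ once*

$$n\ge(2/\alpha)^C\Big(\frac{d+1}{\varepsilon^2}+\frac{\Gamma^{p/2}}{\varepsilon^{1+p/2}}\Big).$$

The proof is in Appendix A.3. The first term of (3) is the gap between the Gibbs model and the true law of the positive pairs. The second is the sampling error of those pairs, and it decays as $1/m$. The third is the usual parametric error. Since the embedding is frozen in Step 2, the feature dimension does not multiply the cost of the unknown set.

## 4 Optimality and Discussion

### 4.1 Main Results

Let $n^*(\varepsilon,\Gamma)$ be the least $n$ for which some estimator achieves $\mathrm{err}\le\varepsilon$ with probability at least $0.9$ on every instance satisfying Assumption 3.1 and $\Gamma(S)\le\Gamma$. For $p=1$, define $n^*_{\rm int}(\varepsilon,k)$ in the same way for unions of at most $k$ intervals.

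**Theorem 4.1.** *Let $\Gamma\ge1$ and $0<\varepsilon\le1/2400$. For every integer $1\le\ell\le p$ with $2000\,\varepsilon\sqrt\ell\le\Gamma$,*

$$n^*(\varepsilon,\Gamma)\ge\max\Big\{\frac{d+1}{144\,\varepsilon^2},\ \frac1{11\,\varepsilon}\Big(\frac{\Gamma}{2000\,\varepsilon\sqrt\ell}\Big)^{\ell/2}\Big\}.$$

*The same bound holds for $n^*_{\rm int}(\varepsilon,k)$, with $\ell=1$ and $\Gamma=k$.*

The proof is in Appendix A.4. Taking $\ell=p$ and combining with Theorem 3.3 gives our main result.

**Corollary 4.2.** *Fix $K,\alpha,p$. Uniformly over $d\ge0$, $\Gamma\ge1$, $k\ge1$ and $0<\varepsilon\le1/(2400\sqrt p)$,*

$$n^*(\varepsilon,\Gamma)=\Theta\Big(\frac{d+1}{\varepsilon^2}+\frac{\Gamma^{p/2}}{\varepsilon^{1+p/2}}\Big),\qquad
n^*_{\rm int}(\varepsilon,k)=\Theta\Big(\frac{d+1}{\varepsilon^2}+\frac{\sqrt k}{\varepsilon^{3/2}}\Big).$$

### 4.2 More discussion about the method

**Cost of the unknown set.** For a scalar response, unknown truncation changes the sample complexity by only a constant factor exactly when $k=O((d+1)^2/\varepsilon)$. For fixed $\Gamma$ and $d$, the optimal error is of order $n^{-\min\{1/2,\,2/(p+2)\}}$. The parametric rate therefore holds exactly when $p\le2$.

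**Choice of positives.** Suppose that a query's own response were inserted into the gallery as its positive. The posterior weight of a candidate $z$ would be the conditional density of $z$ given $x$, divided by the marginal density of $z$. This ratio cancels every factor that depends on $z$ alone, including $\exp\langle\beta^*,T(z)\rangle$. A near-duplicate from an independent batch avoids the division.

**High-dimensional responses.** The constants in Theorem 4.1 are absolute. Let $\ell=\min\{p,\lfloor(\Gamma/(2000e\varepsilon))^2\rfloor\}$, and suppose that $\ell\ge1$. Then

$$n^*(\varepsilon,\Gamma)\ge e^{\ell/2}=\exp\big(\Omega(\min\{p,\Gamma^2/\varepsilon^2\})\big).$$

The hard instances have identity covariance and survival probability at least $1/2$. Even for $\Gamma=1$, therefore, no estimator of the mean uses $\mathrm{poly}(p,1/\varepsilon)$ samples, whatever its running time.

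**Limitations.** The upper and lower bounds match for fixed $K,\alpha,p$. The dependence on $1/\alpha$ is polynomial, but we do not optimize its degree. The optimal choice of $r$ uses an upper bound on $\Gamma(S)$.

## 5 Conclusion

We determined the sample complexity of linear regression under unknown truncation, jointly in the feature dimension, the accuracy and the complexity of the survival set. The optimal estimator maximizes two contrastive likelihoods. In the second, the positives are near-duplicates among $m^2$ pairs. As a result, order $\sqrt k$ samples suffice at fixed dimension and accuracy, while learning the set takes order $k$.

## References

- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
- P. Bickel, Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.
- S. Boucheron, G. Lugosi, P. Massart. On concentration of self-bounding functions. *Electron. J. Probab.*, 2009.
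- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
- C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Computationally and statistically efficient truncated regression. *COLT*, 2019.
- I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. *COLT*, 2024.
- D. Dwibedi, Y. Aytar, J. Tompson, P. Sermanet, A. Zisserman. With a little help from my friends: nearest-neighbor contrastive learning of visual representations. *ICCV*, 2021.
- J. Hausman, D. Wise. Social experimentation, truncated distributions, and efficient estimation. *Econometrica*, 1977.
- J. Kalbfleisch. Likelihood methods and nonparametric tests. *JASA*, 1978.
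- V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
- V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.
- A. Kouridakis, A. Mehrotra, A. Kalavasis, C. Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv preprint, 2026.
- J. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.
- K.-Y. Liang, J. Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *JRSS B*, 2000.
- H. Lin, C. Liu, C. Xu, Z. Gao, Y. Fu, Y. Yao. A generalization theory of cross-modality distillation with contrastive learning. arXiv:2405.03355, 2024.
- Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models. *EMNLP*, 2018.
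- Y. Ning, T. Zhao, H. Liu. A likelihood ratio framework for high-dimensional semiparametric regression. *Ann. Statist.*, 2017.
- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- T. Takenouchi, T. Kanamori. Statistical inference with unnormalized discrete models and localized homogeneous divergences. *JMLR*, 2017.
- J. Tobin. Estimation of relationships for limited dependent variables. *Econometrica*, 1958.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
- B. Widom, J. Rowlinson. New model for the study of liquid–vapor phase transitions. *J. Chem. Phys.*, 1970.

## A Detailed Proof of the Lemmas and Theorems

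The algorithm, the assumption and the error are invariant under invertible affine changes of $x$. In the upper bounds we therefore take $\bar x=0$ and $M=I$. We use three elementary facts.

**(F1)** We have $\|W\|^2+\|b\|^2\le K$, so $\|\Theta^*\|\le K^{3/2}$. For every matrix $V$, Minkowski's inequality over its rows gives $\mathbb E_Q\|Vx\|^4\le K\|V\|^4$.

**(F2)** We have $Q\le P/\alpha$. Under $Q$, the response therefore has density at most $A$, and $\mathbb E_Q\|y\|^4\le A$. Since $\mathbb E_Pe^{\|\xi\|^2/4}=2^{p/2}$, Jensen's inequality gives $\mathbb E_Q\|\xi\|^2\le4p\log(e/\alpha)$. Hence

$$\mathbb E_Q\|y\|^2\le2K+8Kp\log(e/\alpha)\le R^2/4.$$

**(F3)** By the choice of $R$, we have $e^{CR^2}\le A$.

**Lemma A.1.** *Let $F$ be convex, with $F(\theta^*+h)-F(\theta^*)\ge\lambda\|h\|^2-\gamma\|h\|$ for $\|h\|\le1$, where $\lambda>0$ and $\gamma\ge0$. Suppose that $F(\hat\theta)\le F(\theta^*)+1/m$ and $t:=2\gamma/\lambda+2/\sqrt{\lambda m}\le1$. Then $\|\hat\theta-\theta^*\|\le t$.*

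*Proof.* On the sphere of radius $t$ about $\theta^*$, the increase of $F$ is at least $\lambda t^2/2\ge2/m$. On the segment from $\theta^*$ to $\hat\theta$, it is at most $1/m$ by convexity. So the segment does not meet the sphere. ∎

### A.1 Proof of Lemma 3.1

Let $\psi(t)=\log(1+e^{-t})$, $\Delta=x'-x''$ and $Z=(y'-y'')\Delta^\top$.

**Gradient.** With respect to the product of the feature law and Lebesgue measure, $Q$ has a density of the form $f_1(x)f_2(y)\exp(y^\top\Theta^*x)$. The indicator of $S$ is part of $f_2$. Exchanging $y'$ and $y''$ sends $Z$ to $-Z$ and multiplies the joint density by $e^{-\langle\Theta^*,Z\rangle}$. Thus, for integrable $h$,

$$\mathbb E\,h(Z)=\mathbb E\big[h(-Z)e^{-\langle\Theta^*,Z\rangle}\big].$$

For $h(Z)=Z/(1+e^{\langle\Theta^*,Z\rangle})$, the right side equals $-\mathbb E\,h(Z)$. Hence $\mathbb E\nabla\mathcal L_1(\Theta^*)=0$. By Cauchy–Schwarz, (F1) and (F2),

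$$\mathbb E\|\nabla\mathcal L_1(\Theta^*)\|^2\le\mathbb E\|Z\|^2/m\le Ad/m.$$

So $\|\nabla\mathcal L_1(\Theta^*)\|\le A\sqrt{d/m}$ with probability at least $0.99$.

**Curvature.** Put $c_0=1/(64K)$, and fix $V\in\mathbb R^{p\times d}$ with $\|V\|=1$. We have $\mathbb E\|V\Delta\|^2=2$ and $\mathbb E\|V\Delta\|^4\le16K$. The Paley–Zygmund inequality gives $\Pr(\|V\Delta\|\ge1)\ge4c_0$.

Under $P^{\otimes2}$ and given the features, $\langle V,Z\rangle$ is Gaussian with variance at least $2\|V\Delta\|^2/K$. Since $Q^{\otimes2}\le\alpha^{-2}P^{\otimes2}$, the choice $\delta=c_0\alpha^2/\sqrt K$ gives

$$\Pr\big(\|V\Delta\|\ge1,\ |\langle V,Z\rangle|<\delta\big)\le\alpha^{-2}\sqrt K\,\delta=c_0.$$

Also $\mathbb E|\langle\Theta^*,Z\rangle|\le CR$ by Cauchy–Schwarz. So there is $t_0\le CR$ with $\Pr(|\langle\Theta^*,Z\rangle|>t_0)\le c_0$. The set

$$E_V=\{Z:|\langle V,Z\rangle|\ge\delta,\ |\langle\Theta^*,Z\rangle|\le t_0\}$$

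therefore has probability at least $2c_0$.

Each $E_V$ is a union of two halfspaces intersected with a fixed set, so this family has VC dimension $O(pd)$. For a family of VC dimension $D$, the expected uniform deviation of empirical frequencies is $O(\sqrt{D/m})$. Thus for $m\ge Cd$, with probability at least $0.99$, every $E_V$ contains at least $c_0m$ of the $Z_i$.

The remainder $\psi(t+w)-\psi(t)-\psi'(t)w$ is nonnegative and grows as $w$ moves away from zero. Moreover, $\psi''(t)\ge e^{-|t|}/4$. For all unit $V$ and $0\le\rho\le1$, it follows that

$$\mathcal L_1(\Theta^*+\rho V)-\mathcal L_1(\Theta^*)\ge\tfrac18c_0e^{-t_0-1}\delta^2\rho^2-\rho\|\nabla\mathcal L_1(\Theta^*)\|.$$

The coefficient of $\rho^2$ is at least $1/A$ by (F3). Lemma A.1 completes the proof. ∎

### A.2 Proof of Theorem 3.2

All probabilities are conditional on Step 1. Put $e(x)=(\hat\Theta-\Theta^*)(x-\hat x)$. The hypotheses and (F1) give

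$$\mathbb E_Q\|e(x)\|^2\le2\eta^2,\qquad \mathbb E_Q\|u(x)\|^2\le8K^3\le R^2/4,\qquad\|\beta^*\|\le C.$$

Since $\Lambda^*\mu(x)=u(x)-e(x)+a^*$, as functions of $j\in J$ we have

$$g_{\beta^*}(j\mid x)\ \propto\ \varphi_\Sigma(z_j-\mu(x))\,e^{\langle e(x),z_j\rangle}. \tag{4}$$

Let $\bar T(x)=\sum_{j\in J}g_{\beta^*}(j\mid x)T(z_j)$. The gradient at the target is

$$G=\nabla\mathcal L_2(\beta^*)=-\frac1{m^2v}\sum_{i=1}^m\zeta_i,\qquad\zeta_i=\sum_{j\in J}s_{ij}\big(T(z_j)-\bar T(x_i)\big).$$

Empty sums are zero. We have $\|T(z_j)-\bar T(x)\|\le A$ for $j\in J$. Given the gallery $\mathbf z$, the $\zeta_i$ are i.i.d.

**Bias of the gradient.** Let $\alpha_x=P(y\in S\mid x)$, which is positive. Then

$$\mathbb E_Q[1/\alpha_x]=1/P(y\in S)\le1/\alpha.$$

Define the true and the ideal weights

$$\pi_j(x)=\frac1{\alpha_x}\int_{B(z_j,r)\cap S}\varphi_\Sigma(y-\mu(x))\,dy,\qquad
\omega_j(x)=\frac v{\alpha_x}\varphi_\Sigma(z_j-\mu(x))\,e^{\langle e(x),z_j\rangle}.$$

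We claim that

$$\big\|\mathbb E[\zeta_1\mid x_1=x,\mathbf z]\big\|\le A\sum_{j\in J}\Big[(r+\|e(x)\|)\,\pi_j(x)+\frac{\mathrm{vol}(B(z_j,r)\setminus S)}{\alpha_x}\Big]. \tag{5}$$

If $\|u(x)\|>R$, the left side is zero. Otherwise the conditional expectation equals $\sum_{j\in J}\pi_j(x)(T(z_j)-\bar T(x))$, and (5) is immediate when $\|e(x)\|>1$.

In the remaining case, $\|\mu(x)\|\le CR$. By (4), $\sum_{j\in J}\omega_j(x)(T(z_j)-\bar T(x))=0$, so it suffices to bound $|\pi_j-\omega_j|$. For $j\in J$ and $y\in B(z_j,r)$,

$$\Big|\log\frac{\varphi_\Sigma(z_j-\mu(x))\,e^{\langle e(x),z_j\rangle}}{\varphi_\Sigma(y-\mu(x))}\Big|\le CR\,(r+\|e(x)\|).$$

The ratio therefore differs from $1$ by at most $A(r+\|e(x)\|)$, and its numerator is at most $A$. Write $\omega_j$ as the integral of a constant over $B(z_j,r)$. Splitting this ball into its parts inside and outside $S$ gives (5).

We now average (5). By (F2), the mean of $\pi_j(x)$ over $z_j$ is at most $Av$ for each $x$. For the second term we use the translation inequality for sets of locally finite perimeter (Ambrosio et al., 2000, Chapter 3). For $\|h\|\le1$, it states that

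$$\int_{B(0,R)}|\mathbf 1_S(z+h)-\mathbf 1_S(z)|\,dz\le\|h\|\,|D\mathbf 1_S|(B(0,R+2)).$$

The last perimeter is at most $A\Gamma$. Indeed, the affine map defining $\Gamma(S)$ changes perimeters by at most a factor $C$, and $\varphi_I\ge1/A$ on the image of $B(0,R+2)$. The point $z_j$ lies in $S$ and has density at most $A$. Integrating over $\|h\|\le r$ therefore gives

$$\mathbb E\big[\mathbf 1\{j\in J\}\,\mathrm{vol}(B(z_j,r)\setminus S)\big]\le A\Gamma rv.$$

Since $x_1$ and $\mathbf z$ are independent and $\Gamma\ge1$, we obtain

$$\mathbb E\big\|\mathbb E[G\mid\mathbf z]\big\|\le A(\eta+\Gamma r). \tag{6}$$

**Variance of the gradient.** Conditioning on the shared observation and using (F2),

$$\mathbb E s_{11}\le Av,\qquad\mathbb E[s_{11}s_{12}]\le Av^2,\qquad\mathbb E[s_{11}s_{21}]\le Av^2. \tag{7}$$

Hence $\mathbb E\|\zeta_1\|^2\le A(mv+m^2v^2)$. Conditional independence gives

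$$\mathbb E\big\|G-\mathbb E[G\mid\mathbf z]\big\|^2\le\frac{\mathbb E\|\zeta_1\|^2}{m^3v^2}\le A\Big(\frac1{m^2v}+\frac1m\Big).$$

By (6) and Markov's inequality, with probability at least $0.98$,

$$\|G\|\le A\Big(\eta+\Gamma r+\frac1{m\sqrt v}+\frac1{\sqrt m}\Big). \tag{8}$$

**Number of positive pairs.** Let $N=\sum_{i,j}s_{ij}$. The event $E=\{\|u(x)\|\le R,\ \|y\|\le R\}$ has $Q$-probability at least $1/2$. Partition $B(0,R)$ into at most $A/v$ cells $I$ of diameter at most $r$. By Cauchy–Schwarz,

$$\mathbb E s_{11}\ge\sum_IQ(E,\ y\in I)\,Q(y\in I)\ge\sum_IQ(E,\ y\in I)^2\ge v/A.$$

By (7), $\mathrm{Var}\,N\le A(m^2v+m^3v^2)$. The proviso in the theorem lets us assume that $m$ and $m^2v$ exceed any prescribed quantity of type $A$. Chebyshev's inequality then gives $N\ge m^2v/A$ with probability at least $0.99$.

**Spread of the gallery.** Let $\tilde T(z)=(1,T(z))$. For a unit vector $h$ whose matrix part is symmetric, $f=\langle h,\tilde T\rangle$ is a polynomial of degree at most two. By equivalence of norms in finite dimension, $\mathbb E_{\mathcal N(0,I)}f^2\ge c$. The inequality of Carbery & Wright (2001) states for such polynomials that

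$$\Pr_{\mathcal N(0,I)}\big(|f|\le t\,(\mathbb Ef^2)^{1/2}\big)\le C\sqrt t.$$

On $B(0,R)$, the density of $z_j$ is at most $A\varphi_I$, and this ball has probability at least $3/4$. So there is $t\ge1/A$, independent of $h$, with $\Pr(\|z_j\|\le R,\ |f(z_j)|>t)\ge1/2$. Consequently

$$\mathbb E\big[\mathbf 1\{j\in J\}\,\tilde T(z_j)\tilde T(z_j)^\top\big]\succeq I/A.$$

These random matrices have norm at most $A$. For $m\ge A$, Chebyshev's inequality gives, with probability at least $0.99$,

$$\frac1m\sum_{j\in J}\tilde T(z_j)\tilde T(z_j)^\top\succeq I/A. \tag{9}$$

**Curvature.** Let $\|\beta-\beta^*\|\le1$ and $\|u(x)\|\le R$. All scores in (2) have absolute value at most $CR^2$, so $g_\beta(j\mid x)\ge1/(Am)$ for $j\in J$. By (9), for every unit $h$,

$$\mathrm{Var}_{j\sim g_\beta(\cdot\mid x)}\langle h,T(z_j)\rangle\ge\frac1{Am}\min_{t\in\mathbb R}\sum_{j\in J}\big(\langle h,T(z_j)\rangle-t\big)^2\ge\frac1A.$$

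Therefore

$$\nabla^2\mathcal L_2(\beta)=\frac1{m^2v}\sum_{i,j}s_{ij}\,\mathrm{Cov}_{g_\beta(\cdot\mid x_i)}(T)\succeq\frac N{Am^2v}\,I\succeq I/A.$$

All the events above hold together with probability at least $0.96$. Since $v$ is a constant multiple of $r^p$, Lemma A.1 and (8) prove the theorem. ∎

### A.3 Proof of Theorem 3.3

We have $\mathbb E\|\hat x\|^2=d/m$, which is at most $0.01$ under the proviso. By Lemma 3.1, the hypotheses of Theorem 3.2 hold with $\eta=A\sqrt{d/m}$, with probability at least $0.97$. For $d=0$ they hold with $\eta=0$.

Thus, with probability at least $0.93$, both $\eta$ and $\|\hat\beta-\beta^*\|$ obey a bound of the form (3). By enlarging the constant in the proviso, we may assume that $\|\hat\beta-\beta^*\|\le1/(2K)$. Then $\hat\Lambda\succeq I/(2K)$, and

$$\hat\Sigma-\Sigma=\hat\Sigma(\Lambda^*-\hat\Lambda)\Sigma,\qquad
\hat\mu(x)-\mu(x)=\hat\Sigma\big(e(x)+\hat a-a^*+(\Lambda^*-\hat\Lambda)\mu(x)\big).$$

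Hence $\mathrm{err}\le C(\eta+\|\hat\beta-\beta^*\|)$, which proves (3).

For $r=(\Gamma m)^{-2/(p+2)}$, each of the first two terms in (3) equals $(\Gamma^p/m^2)^{1/(p+2)}$. Solving for $m$ gives the stated sample size. ∎

### A.4 Proof of Theorem 4.1

Throughout, $x\sim\mathcal N(0,I_d)$ and $\Sigma=I$.

**The parametric term.** Take $S=\mathbb R^p$, and vary only the $d+1$ coefficients of the first response coordinate. The ball of radius $12\varepsilon$ in $\mathbb R^{d+1}$ contains at least $4^{d+1}$ points at mutual distance at least $3\varepsilon$. Each has Kullback–Leibler divergence at most $72\varepsilon^2$ per sample from the center. Fano's inequality gives

$$72n\varepsilon^2\ge0.9(d+1)\log4-\log2\ge(d+1)/2.$$

**A random survival set.** For the second term, take $W=0$ and let $S$ depend only on the first $\ell$ coordinates. The features and the other coordinates will have the same law in every instance, so we work in $\mathbb R^\ell$. Write $y^{(1)}$ for the first coordinate of $y$, and set

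$$\tau=3\varepsilon\le\frac1{800},\qquad r=\frac{320\,\tau\sqrt\ell}\Gamma\le1,\qquad S_0=\{y:|y^{(1)}|\le1\}.$$

The null instance has $b=0$ and survival set $S_0$. It is admissible, and we call its response law $Q_0$.

The alternatives have $b=\tau e_1$. Let $H=[-r,r]\times B_{\ell-1}(0,r\sqrt\ell)$, with volume $|H|$ and boundary area $|\partial H|$. Then

$$\frac{|\partial H|}{|H|}=\frac1r+\frac{\ell-1}{r\sqrt\ell}\le\frac{2\sqrt\ell}r,\qquad(2\pi)^{-\ell/2}|H|\le(2r)^\ell. \tag{10}$$

For the second bound, note that $B_{\ell-1}(0,\sqrt\ell)$ has Gaussian mass at most one, so its volume is at most $(2\pi)^{(\ell-1)/2}e^{\ell/2}$.

Let $\Pi$ be a Poisson process with intensity

$$\nu(dz)=\frac\tau{|H|}\,(2+z^{(1)})\,\mathbf 1\{|z^{(1)}|\le2\}\,dz,$$

and let $S_\Pi=S_0\setminus\bigcup_{z\in\Pi}(z+H)$. By the symmetry of $H$, a point $y\in S_0$ belongs to $S_\Pi$ exactly when $\Pi$ misses $y+H$. Moreover,

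$$\nu(y+H)=\tau(2+y^{(1)})\le3\tau\qquad(y\in S_0). \tag{11}$$

**The mixture.** Let $w(\Pi)$ be the mass of $S_\Pi$ under $\mathcal N(\tau e_1,I)$. As the prior, take the law of $\Pi$ reweighted in proportion to $w(\Pi)^n$. This cancels the normalizing constants of the $n$ samples. The joint law of $\Pi$ and $y_1,\dots,y_n$ is proportional to

$$\Pr(d\Pi)\prod_{i=1}^n\varphi_I(y_i-\tau e_1)\,\mathbf 1\{y_i\in S_\Pi\}\,dy_i. \tag{12}$$

Integrating out $\Pi$ gives the factor $\exp(-\nu(\bigcup_i(y_i+H)))$ on $S_0^n$. By (11), $\varphi_I(y-\tau e_1)e^{-\nu(y+H)}$ is a constant multiple of $\varphi_I(y)$ on $S_0$. The marginal law $\bar Q$ of the sample therefore satisfies

$$\frac{d\bar Q}{dQ_0^n}=\frac{e^U}{\mathbb E_0e^U},\qquad U=\sum_i\nu(y_i+H)-\nu\Big(\bigcup_i(y_i+H)\Big)=\int(N(z)-1)_+\,\nu(dz).$$

Here $N(z)=\#\{i:z\in y_i+H\}$, and $\mathbb E_0$ is expectation under $Q_0^n$.

**Admissibility.** By (12), given the sample, $\Pi$ is Poisson with intensity $\nu$ restricted to the complement of $\bigcup_i(y_i+H)$. So under the prior,

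$$\mathbb E\sum_{z\in\Pi}f(z)\le\int f\,d\nu\qquad\text{for every }f\ge0.$$

The density of $\nu$ is at most $4\tau/|H|$. Fubini's theorem and Markov's inequality now give the following bounds, with mass and surface area taken relative to $\mathcal N(\tau e_1,I)$.

- The holes have expected total mass at most $4\tau$, and $S_0$ has mass at least $0.6$. So $w(\Pi)\ge1/2$, except with probability at most $40\tau\le1/20$.
- By (10), the holes have expected total surface area at most $8\tau\sqrt\ell/r=\Gamma/40$. The slab $S_0$ has surface area at most $1/2$. By subadditivity, $\Gamma(S_\Pi)\le\Gamma$, except with probability at most $1/20$.
- If $\ell=1$ and $\Gamma=k$, the expected number of holes is at most $4\tau/r=k/80$. So $S_\Pi$ is a union of at most $k$ intervals, except with probability at most $1/80$.

For either class of sets, the alternative is admissible with prior probability at least $0.9$.

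**Divergence.** We use the following result (Boucheron et al., 2009, Theorem 1). Let $U\ge0$ be a function of independent variables. Let $U_i\le U$ be functions that do not depend on the $i$-th variable, and suppose that $\sum_i(U-U_i)^2\le\kappa U$. Then for $0\le\lambda<2/\kappa$,

$$\log\mathbb Ee^{\lambda(U-\mathbb EU)}\le\frac{\kappa\lambda^2\,\mathbb EU}{2-\kappa\lambda}.$$

Define $U_i$ by deleting $y_i$. Then $U-U_i=\nu((y_i+H)\cap\{N\ge2\})\in[0,3\tau]$, and

$$\sum_i(U-U_i)=\int N\,\mathbf 1\{N\ge2\}\,d\nu\le2U.$$

So we may take $\kappa=6\tau$ and $\lambda=1$, which gives

$$\mathrm{KL}(Q_0^n\,\|\,\bar Q)=\log\mathbb E_0e^{U-\mathbb E_0U}\le4\tau\,\mathbb E_0U.$$

By (10), $Q_0(z+H)\le2(2r)^\ell$ for every $z$. By (11), $\int Q_0(z+H)\,\nu(dz)\le3\tau$. Since $(N-1)_+\le\binom N2$,

$$\mathbb E_0U\le\binom n2\int Q_0(z+H)^2\,\nu(dz)\le3\tau n^2(2r)^\ell.$$

Thus $\mathrm{KL}(Q_0^n\,\|\,\bar Q)\le108\,\varepsilon^2n^2(2r)^\ell$.

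**Reduction to testing.** Suppose that an estimator succeeds with probability at least $0.9$ on every admissible instance. Consider the event $\mathbb E_x\|\hat\mu(x)\|^2\le\varepsilon^2$. It has probability at least $0.9$ under the null. Under an admissible alternative, it implies an error of at least $2\varepsilon$, so it has probability at most $0.2$ under the mixture.

The total variation distance is therefore at least $0.7$. By Pinsker's inequality, the divergence is at least $0.98$. Hence $n\ge(2r)^{-\ell/2}/(11\varepsilon)$. Finally, $2r\le2000\,\varepsilon\sqrt\ell/\Gamma$. ∎

## B Discussion About Computation

The proofs use only that each returned point has loss at most $1/m$ above the loss of its target, $\Theta^*$ or $\beta^*$. For a convex function $F$ with $L$-Lipschitz gradient, $t$ steps of gradient descent from the origin with step size $1/L$ give

$$F(\theta_t)\le F(\theta)+\frac{L\|\theta\|^2}{2t}\qquad\text{for every }\theta.$$

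In Step 1, whiten the differences $x_i'-x_i''$ by their empirical second moment. The target then has squared norm $\frac1m\sum_i\|\Theta^*(x_i'-x_i'')\|^2$, whose mean is at most $2K^3$. We may take $L=\max_i\|y_i'-y_i''\|^2$, whose mean is at most $mR^2$. With probability at least $0.98$, both quantities are at most $100$ times these bounds.

In Step 2, $\|\beta^*\|\le C$, and the Hessian formula in Appendix A.2 gives $L\le A/v$. Each gradient takes $O(m^2)$ operations for fixed $p$.

With the choice of $r$ in Theorem 3.3, both steps therefore take a number of arithmetic operations polynomial in $n$, $d$, $\Gamma$ and $1/\alpha$. The overall success probability is at least $0.93-0.02>0.9$.
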